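# Exact tests of inequality constraints in exponential family graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of boundary constraints are usually calibrated by limit theory, and the finite-sample theory of tests that adapt to the active constraints concerns a Gaussian mean. We construct such tests for the natural parameter of a correctly specified exponential family. Their level is guaranteed at every sample size, in every dimension and at every point of the null hypothesis, and they require neither the normalising constant nor simulation from the model. The data are moved along a differential equation that pushes the sufficient statistic in a direction normal to the null. The p-value is a ratio of two integrals along the resulting curve.

For smooth positive densities the construction is deterministic and covers every polyhedral cone. For counts, including the Poisson graphical model, it covers sign constraints and uses one auxiliary uniform vector. In fixed dimension and under moment conditions, the p-value is asymptotically that of the adaptive chi-squared test, under the null and under local alternatives. At any given parameter, the underlying estimator can be chosen arbitrarily close to efficient. For regular families whose sufficient statistic has a density, we also show that the directional p-value remains valid when the face of a polyhedral null is selected by maximum likelihood. This gives an exact test of total positivity in a $d$-variate Gaussian graphical model with $n\ge d$ degrees of freedom, and a finite-sample power bound when $n\ge 2(d+1)$.

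*Some key words:* Conditional inference, Directional test, Intractable normalising constant, Pseudo-likelihood, Total positivity.

## 1 Introduction

The large-sample theory of tests under inequality constraints goes back to Chernoff (1954); see Self and Liang (1987) and Silvapulle and Sen (2005). Lee, Bhattacharya and Subba Rao (2026) recently unified much of it by expanding the constrained estimator over the faces of the parameter space. Their motivation was to test interactions in the graphical models of Besag (1974). In these models the interactions may have to obey sign constraints for a joint distribution to exist. The normalising constant is intractable, so the likelihood is replaced by a pseudo-likelihood.

Their analysis brings out two difficulties. The limiting distribution depends on nuisance parameters that lie near the boundary. When the null hypothesis is itself a set of inequalities, it also depends on the unknown slack in each of them. Beyond this, a limit theorem gives no guarantee for a particular sample and graph. We ask whether these hypotheses have tests that are *exact*, meaning that the rejection probability never exceeds the nominal level, and that lose nothing to first order.

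Two strands of the literature bear on this question. The first compares the likelihood ratio with a chi-squared quantile whose degrees of freedom are read from the fitted face. Susko (2013) does this for an equality null with a one-sided alternative. Al Mohamad et al. (2020) and Cox and Shi (2023) do it for an inequality null, and prove finite-sample validity by conditioning on rays normal to the null. That argument is for a Gaussian mean with known covariance, and it transfers to other models only asymptotically. The corrections for boundary nuisance parameters of Ketz (2018) and Cavaliere et al. (2025) are also asymptotic, as is the edge inference of Yu, Gupta and Kolar (2020).

The second strand conditions on a statistic that is sufficient under the null. This removes the normalising constant, and the conditional law can be explored by a Markov chain (Besag and Clifford, 1989; Diaconis and Sturmfels, 1998). Directional tests condition further, on a line (Fraser and Massam, 1985; Davison et al., 2014; Di Caterina, Reid and Sartori, 2021). These methods are designed for equality hypotheses. A null such as $\theta_B\ge0$ has an interior, so any statistic sufficient for it is sufficient for the whole model, and conditioning on it leaves no power. Barber and Janson (2022) address related degeneracies, with an approximate guarantee. Exactness can be recovered by maximising a p-value over the null (Berger and Boos, 1994; Dufour, 2006), which needs the model distribution at each parameter value. It can also be recovered by universal inference (Wasserman, Ramdas and Balakrishnan, 2020), which splits the sample and is conservative in the limit.

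We condition on a curve through the data in the *sample space*. The conditional density along the curve is explicit and free of the normalising constant. It still depends on the parameter, but a suitable curve makes this dependence monotone over the whole null. The integration formula behind this was used for importance sampling by Rotskoff and Vanden-Eijnden (2019), and the monotonicity argument extends the Gaussian ray argument just cited. The main work is to construct curves that retain the information in the sample.

Section 2 gives a valid p-value for any family of curves generated by a smooth flow along which some statistic increases. Section 3 contains the main result, Theorem 3.1. It gives an exact test for each of the four hypotheses of Lee et al. (2026), for continuous data and for counts. It also shows that, in fixed dimension and under moment conditions, these tests are locally asymptotically equivalent to the adaptive chi-squared tests. Section 4 treats families with an available likelihood, and gives an exact test of the total positivity constraint studied by Lauritzen, Uhler and Zwiernik (2019). Proofs are collected in the appendices.

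## 2 The sampling properties of the data along a flow

### 2.1 Notation and preliminary results

Let $X\in\mathbb R^N$ denote the whole data set, with Lebesgue density
$$
f_\theta(x)=\exp\{\theta^\top T(x)\}\,\nu(x)/Z(\theta),\qquad \theta\in\Theta=\{\theta\in\mathbb R^q:Z(\theta)<\infty\}. \tag{1}
$$
The functions $T$ and $\nu\ge0$ are known and Borel measurable. The set $\Theta$ need not be open. For a nonempty null set $\Theta_0\subseteq\mathbb R^q$, let $h(u)=\sup_{\theta\in\Theta_0}\theta^\top u$. If $\Theta_0$ is a cone, then $h=0$ on its polar cone $\Theta_0^\circ$. We write $\operatorname{ri}$ for relative interior. We put $Q_k(s)=\operatorname{pr}(\chi^2_k\ge s)$ for $k\ge1$, and $Q_0\equiv1$.

**Definition 2.1.** A *monotone flow* consists of an open set $\Omega$ on which $\nu>0$, a $C^1$ vector field $v$ on $\Omega$, and a $C^1$ statistic $S$ with $v\cdot\nabla S>0$ on $\Omega$.

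Let $\Phi_\tau x$, $\tau\in I(x)$, be the maximal solution in $\Omega$ of $\dot x=v(x)$ that starts at $x$. We call its image the *orbit* of $x$. By Liouville's formula, the Jacobian determinant of $\Phi_\tau$ is
$$
J_\tau(x)=\exp\int_0^\tau(\operatorname{div}v)(\Phi_\sigma x)\,d\sigma .
$$
Put $\rho_x(\tau)=f_\theta(\Phi_\tau x)J_\tau(x)$ and $\kappa(x)=\int_{I(x)}\rho_x(\tau)\,d\tau$. The next lemma says that $\rho_x/\kappa(x)$ is the conditional density of the data on their orbit. It is a form of the identity of Rotskoff and Vanden-Eijnden (2019).

**Lemma 2.1.** For every monotone flow and every $\theta\in\Theta$, we have $0<\kappa<\infty$ almost everywhere on $\Omega$. For every Borel $g\ge0$,
$$
\mathbb E_\theta\Big[1_\Omega(X)\int_{I(X)}g(\Phi_\tau X)\frac{\rho_X(\tau)}{\kappa(X)}\,d\tau\Big]=\mathbb E_\theta[1_\Omega(X)g(X)]. \tag{2}
$$

### 2.2 A p-value for an arbitrary null hypothesis

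We bound the conditional mass ahead of the data from above, and the mass behind the data from below. With $\Delta_\tau=T(\Phi_\tau x)-T(x)$, define
$$
a_+(x)=\int_{I(x)\cap(0,\infty)}e^{h(\Delta_\tau)}\nu(\Phi_\tau x)J_\tau(x)\,d\tau,\qquad
a_-(x)=\int_{I(x)\cap(-\infty,0)}e^{-h(-\Delta_\tau)}\nu(\Phi_\tau x)J_\tau(x)\,d\tau,
$$
and
$$
\widehat p(x)=\frac{a_+(x)}{a_+(x)+a_-(x)}. \tag{3}
$$
We set $\widehat p(x)=1$ if $x\notin\Omega$ or $a_+(x)=\infty$. The normalising constant does not appear in (3).

**Theorem 2.1.** Take any monotone flow, any $\theta\in\Theta\cap\Theta_0$ and any $\alpha\in(0,1)$. For every Borel union of orbits $\mathcal B$,
$$
\operatorname{pr}_\theta(\widehat p\le\alpha,\ X\in\mathcal B)\le\alpha\operatorname{pr}_\theta(X\in\mathcal B). \tag{4}
$$
In particular, $\operatorname{pr}_\theta(\widehat p\le\alpha)\le\alpha$. Equality holds in (4) if $\theta^\top\Delta_\tau=h(\Delta_\tau)$ for all $x\in\mathcal B$ and all positive $\tau\in I(x)$.

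**Example 2.1.** Let $X\sim N(\theta,I)$, let $\Theta_0$ be a polyhedral cone with projection $\Pi$, and take $v(x)=x-\Pi x$ and $S=\|v\|^2$. Inside a region that projects onto a face of codimension $k\ge1$, we have $\Phi_\tau x=\Pi x+e^\tau v(x)$ and $J_\tau=e^{k\tau}$. Hence $\widehat p=Q_k(S)$, which is the test of Al Mohamad et al. (2020) and Cox and Shi (2023).

## 3 Exact tests in the presence of nuisance parameters

Theorem 2.1 guarantees the level, but a poor flow gives no power. We now construct good flows for independent observations $X_1,\dots,X_n$ with density or mass function proportional to $\exp\{\theta^\top t(x)\}\nu_1(x)$. We assume that no nontrivial linear combination of the components of $t$ is constant.

### 3.1 The hypotheses and the test statistic

Let $\widetilde\theta$ be an unconstrained estimator, let $\widehat\Sigma$ estimate the asymptotic covariance of $\sqrt n\,\widetilde\theta$, and put $y=\sqrt n\,\widetilde\theta$. Each hypothesis is assigned a polyhedral cone $\Lambda\subseteq\Theta_0^\circ$. We follow the numbering of Lee et al. (2026).

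**Hypotheses 1, 2 and 4.** The null is $\theta_E=0$, where $E=B_1\cup U_1$. Under the alternative, $\theta_{B_1}\ge0$ and $\theta_{U_1}$ is unrestricted. The other coordinates are nuisance parameters. In Hypothesis 4 some of them are sign constrained and may lie on or near the boundary. We take $\Theta_0=\{\theta:\theta_E=0\}$ and
$$
\Lambda=\{\lambda:\lambda_j=0\text{ for }j\notin E,\ (\widehat\Sigma\lambda)_{B_1}\ge0\}.
$$
The faces of $\Lambda$ are indexed by the subsets of $B_1$, whatever the value of $\widehat\Sigma$.

**Hypothesis 3.** The null is a polyhedral cone $\Theta_0$, the alternative is unrestricted, and $\Lambda=\Theta_0^\circ$. For count data we require $\Theta_0=\{\theta:\theta_B\ge0\}$, which is the case considered by Lee et al. (2026).

In all cases define
$$
\lambda=\arg\max_{u\in\Lambda}\{2u^\top y-u^\top\widehat\Sigma u\},\qquad S=\lambda^\top\widehat\Sigma\lambda. \tag{5}
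$$
Let $k$ be the dimension of the face $F$ of $\Lambda$ with $\lambda\in\operatorname{ri}F$. For Hypotheses 1 to 3, $S$ is the quadratic approximation to the likelihood ratio statistic with weight matrix $W=\widehat\Sigma^{-1}$, and $Q_k(S)$ is the adaptive chi-squared p-value. For Hypothesis 4 it is the same statistic with the nuisance parameters left free.

The *cell* of a face $F$ is the open set of pairs $(y,\widehat\Sigma)$ such that
$$
y=\widehat\Sigma\lambda+\eta,\qquad\lambda\in\operatorname{ri}F,\quad\eta\in\operatorname{ri}(\Lambda^\circ\cap F^\perp). \tag{6}
$$
For fixed $\widehat\Sigma$, the cells are disjoint and cover almost every $y$. If the columns of $\Gamma$ form a basis of the span of $F$, then on its cell
$$
\lambda=P(\widehat\Sigma)y,\qquad P(\widehat\Sigma)=\Gamma(\Gamma^\top\widehat\Sigma\Gamma)^{-1}\Gamma^\top, \tag{7}
$$
and $P$ is a smooth function of $\widehat\Sigma$.

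**Remark 3.1.** The choice $W=\Sigma^{-1}$ matters. For Hypothesis 3 and general $W$, Lee et al. (2026) mention critical values simulated at $\theta_B=0$, given the number of inactive constraints. These need not hold the level, even asymptotically. Take $q=2$ and $W=I$, and let $\Sigma$ have unit variances and correlation $r$. The limiting statistic is $(Y_1)_-^2+(Y_2)_-^2$. At $\theta=0$, exactly one coordinate is negative with probability $\arccos(r)/\pi$, and the statistic is then at most $(Y_1-Y_2)^2$. The corresponding critical value therefore tends to zero as $r\to1$. At the null point $\theta=(0,1)$, the limiting rejection probability tends to $1/2$.

### 3.2 Moving the sufficient statistic

We now define $\widetilde\theta$ and $\widehat\Sigma$ on an open set $\Omega_0$, together with vector fields $v_1,\dots,v_q$. The field $v_j$ increases $T_j$ and leaves the other components of $T$ unchanged.

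**Continuous observations.** Suppose that $X_i\in\mathbb R^d$, after a change of variables if necessary, and that $t$ and $\log\nu_1$ are infinitely differentiable. Then (1) holds with $T=\sum_it(x_i)$ and $\nu=\prod_i\nu_1(x_i)$.

Choose a $d\times q$ matrix function $A(x;\vartheta)$ with columns $A_l$, and a preliminary statistic $\widehat\vartheta=g\{n^{-1}\sum_iw(x_i)\}$. Here $A$, $w$ and $g$ are infinitely differentiable, and $g$ has an open domain. Define the estimating function
$$
m_l(x;\theta,\vartheta)=\operatorname{div}A_l+A_l\cdot\nabla(\theta^\top t+\log\nu_1),\qquad l=1,\dots,q. \tag{8}
$$
Functions of this Stein type are well known (Barp et al., 2019). Taking $A$ to be the $d\times q$ matrix $\nabla t$ gives score matching (Hyvärinen, 2005), which needs no $\widehat\vartheta$.

Let $\widetilde\theta$ solve the linear equation $\sum_im(x_i;\theta,\widehat\vartheta)=0$, and put
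$$
\widehat H=\frac1n\sum_i\nabla t(x_i)^\top A(x_i;\widehat\vartheta),\qquad
\widehat V=\frac1n\sum_i(mm^\top)(x_i;\widetilde\theta,\widehat\vartheta),\qquad
\widehat\Sigma=\widehat H^{-\top}\widehat V\widehat H^{-1}.
$$
Let $\Omega_0$ be the set of samples for which these are defined and nonsingular. The field $v_j$ moves the $i$th observation with velocity
$$
(v_j)_i=n^{-1}A(x_i;\widehat\vartheta)\widehat H^{-1}e_j. \tag{9}
$$
The derivative of $T$ along $v_j$ is then exactly $e_j$.

**Counts.** Suppose that the support is countable and that $t$ takes values in $\mathbb Z^q$. Choose a finite subset $\mathcal X_0$ of the support, a positive integer $L$, and an integer matrix $M=(M_{sj})$ with
$$
\sum_{s\in\mathcal X_0}M_{sj}=0,\qquad\sum_{s\in\mathcal X_0}M_{sj}\,t(s)=Le_j,\qquad j=1,\dots,q. \tag{10}
$$
Such $L$ and $M$ exist whenever $t(\mathcal X_0)$ affinely spans $\mathbb R^q$.

Let $N=(N_s)$ be the observed frequencies on $\mathcal X_0$. We condition on the coset $N+M\mathbb Z^q$ and on the frequencies outside $\mathcal X_0$. Write $N=N^\circ+Ma$, where $N^\circ$ is a fixed representative of the coset. Let $X$ be $a$ plus an independent uniform vector on $[0,1)^q$. Its conditional density has the form (1), with
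$$
T(x)=L\lfloor x\rfloor,\qquad\nu(x)=\prod_s\frac{\nu_1(s)^{n_s}}{n_s!},\qquad(n_s)=N^\circ+M\lfloor x\rfloor,
$$
and $\nu(x)=0$ if some $n_s<0$. With $\widetilde N=N^\circ+Mx$, put
$$
\widetilde\theta=L^{-1}M^\top\log(\widetilde N/\nu_1),\qquad
\widehat\Sigma=nL^{-2}M^\top\operatorname{diag}(1/\widetilde N)M,\qquad v_j=e_j/L,
$$
where the logarithm and the divisions act componentwise. These are defined on $\Omega_0=\{x:\widetilde N_s>\sum_j|M_{sj}|\text{ for all }s\}$.

### 3.3 Level and asymptotic distribution of the test

In either case, the flow is generated by
$$
v=\sqrt n\sum_{j=1}^q\lambda_jv_j, \tag{11}
$$
with every quantity recomputed as the data move. For each face $F\ne\{0\}$, let $\Omega_F$ be the set of $x\in\Omega_0$ at which $(y,\widehat\Sigma)$ lies in the cell of $F$ and $v\cdot\nabla S>0$. These sets are open and disjoint. Their union $\Omega$ carries a monotone flow, and each orbit stays within one $\Omega_F$. Forward increments of $T$ lie in $\Theta_0^\circ$, so (3) reduces to
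$$
\widehat p=\frac{\int_{I(X)\cap(0,\infty)}\nu(\Phi_\tau X)J_\tau(X)\,d\tau}{\int_{I(X)}\nu(\Phi_\tau X)J_\tau(X)\,d\tau}. \tag{12}
$$

**Algorithm 1.**

1. Compute $\widetilde\theta$ and $\widehat\Sigma$, and solve (5) to find the face $F$. If $X\notin\Omega$, return $1$.
2. Using (7) for this face, solve $\dot x=v(x)$ in both directions for as long as it remains in $\Omega_F$, accumulating $\log J_\tau$.
3. Return (12).

The level requires no further conditions. The following assumption, made at a point $\theta_0\in\Theta$, is used only for the limit.

**Assumption 3.1.** For counts, $t(X_1)$ has moments of all orders. For continuous observations:

(a) $\mathbb Ew(X_1)$ lies in the domain of $g$, and we write $\vartheta_0=g\{\mathbb Ew(X_1)\}$;

(b) there is an $r>0$ such that, for each of $t$, $\log\nu_1$, $w$, $A$ and their partial derivatives, the supremum of its norm over $\|x-X_1\|\le r$ and $\|\vartheta-\vartheta_0\|\le r$ has moments of all orders;

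(c) $H=\mathbb E\{\nabla t(X_1)^\top A(X_1;\vartheta_0)\}$ is nonsingular.

For continuous observations let $\Sigma=H^{-\top}VH^{-1}$, where $V=\mathbb E(mm^\top)(X_1;\theta_0,\vartheta_0)$. For counts let $\Sigma=L^{-2}M^\top\operatorname{diag}(1/\pi)M$, where $\pi_s=\operatorname{pr}_{\theta_0}(X_1=s)$.

**Theorem 3.1.** Consider any of the hypotheses of Section 3.1, with either construction of Section 3.2.

(i) For every $n$, every $\theta\in\Theta\cap\Theta_0$ and every $\alpha\in(0,1)$,
$$
\operatorname{pr}_\theta(\widehat p\le\alpha)\le\alpha .
$$
The same bound holds conditionally on $X\in\Omega_F$. Given this event, $\widehat p$ is exactly uniform if $\theta$ is orthogonal to $F$. For Hypotheses 1, 2 and 4, this is so at every null point.

(ii) Let the model be fixed as $n\to\infty$, and let Assumption 3.1 hold at $\theta_0\in\Theta\cap\Theta_0$. Let $\delta$ be any vector, possibly zero, with $\theta_0+\varepsilon\delta\in\Theta$ for some $\varepsilon>0$. Then, under $\theta_0+\delta/\sqrt n$,
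$$
\widehat p-Q_k(S)\xrightarrow{P}0,\qquad\sqrt n(\widetilde\theta-\theta_0)\xrightarrow{D}N(\delta,\Sigma).
$$

The exact test thus has the local power of the adaptive chi-squared test on every face of the null. This includes points on the boundary of $\Theta$, beyond which the model does not exist. That power is determined by $\Sigma$, and the next result shows which matrices $\Sigma$ can be obtained. Write $\mathcal I=\operatorname{var}_{\theta_0}t(X_1)$ for the Fisher information.

**Lemma 3.1.**

(i) For continuous observations with density $f$ under $\theta_0$, let $s_k=t-\mathbb E_{\theta_0}(t\mid x_{-k})$. Suppose that Assumption 3.1 holds and that the $k$th row of $A(x;\vartheta_0)$ is
$$
f(x)^{-1}\int_{-\infty}^{x_k}(s_k^\top f)(u,x_{-k})\,du.
$$
Then $\Sigma$ is the sandwich covariance matrix of the pseudo-likelihood.

(ii) For continuous observations there is a sequence of choices $(A,\widehat\vartheta)$, not depending on $\theta_0$, along which $\Sigma\to\mathcal I^{-1}$ at every $\theta_0$ where $t$ and $\log\nu_1$ satisfy Assumption 3.1(b).

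(iii) For counts and any given $\theta_0$ satisfying Assumption 3.1, one can choose $(\mathcal X_0,L,M)$ so that $\Sigma$ is arbitrarily close to $\mathcal I^{-1}$.

**Example 3.1 (Exponential graphical model).** The density on $(0,\infty)^d$ is proportional to $\exp(-\sum_k\psi_kx_k-\sum_{k<l}\phi_{kl}x_kx_l)$, with $\psi>0$ and $\phi\ge0$. The conditional rates are $\gamma_k=\psi_k+\sum_{l\ne k}\phi_{kl}x_l$. In the coordinates $\log x_k$, the matrix in Lemma 3.1(i) has rows $\nabla_\theta\gamma_k^\top/\gamma_k$.

Take $\widehat\vartheta$ to be the score matching estimator. To allow for negative estimated interactions, replace the denominator by $\psi_k\chi(\gamma_k/\psi_k)$. Here $\chi\ge1/2$ is smooth with bounded derivatives, and $\chi(u)=u$ for $u\ge1$. Each $X_k$ and $\log X_k$ has moments of all orders, so Assumption 3.1 holds for all $\psi>0$ and $\phi\ge0$.

**Example 3.2 (Poisson graphical model).** The model of Lee et al. (2026, Section 5) has $t(x)=(x_k,-x_kx_l)$ and $\nu_1(x)=\prod_k1/x_k!$. Each count is stochastically bounded by a Poisson variable, so Assumption 3.1 holds throughout $\Theta$. The choice $\mathcal X_0=\{0,e_k,e_k+e_l:k<l\}$ allows $L=1$, and estimates each interaction by minus a log odds ratio. Larger sets give the efficiency in Lemma 3.1(iii).

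**Remark 3.2 (Scope).** Part (ii) of Theorem 3.1 is local and is for fixed dimension. The construction for counts needs every chosen frequency to be large, so it suits a small number of variables. For Hypothesis 4 the test is unaffected by the constraints on the nuisance parameters, and it does not use them to gain power. Exactness refers to the integrals in (12); we do not analyse the error of a numerical solver.

## 4 The case that the likelihood is available

Suppose now that $\Theta$ is open and that $T$ has a Lebesgue density $e^{\theta^\top u}\nu_T(u)/Z(\theta)$ on $\mathbb R^q$. Let $\Theta_0$ be any polyhedron that meets $\Theta$. Let $\widehat\theta$ be the maximum likelihood estimator under the null, and put $\widehat\mu=\mathbb E_{\widehat\theta}T$ and $R=T-\widehat\mu$.

Let $\widehat F$ be the face of $\Theta_0$ with $\widehat\theta\in\operatorname{ri}\widehat F$, and let $k$ be its codimension in $\mathbb R^q$. The field $R$ has straight orbits, and leads to
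$$
\widehat p=\frac{\int_1^\infty r^{k-1}e^{r\widehat\theta^\top R}\,\nu_T(\widehat\mu+rR)\,dr}{\int_0^\infty r^{k-1}e^{r\widehat\theta^\top R}\,\nu_T(\widehat\mu+rR)\,dr}, \tag{13}
$$
with $\widehat p=1$ if $k=0$. This is the directional p-value of Davison et al. (2014), computed with the exact density, for the equality hypothesis $\theta\in\operatorname{aff}\widehat F$. The next theorem shows that it needs no correction for the selection of $\widehat F$.

**Theorem 4.1.** For every $\theta\in\Theta\cap\Theta_0$, every $\alpha\in(0,1)$ and every face $F$ selected with positive probability, (13) satisfies
$$
\operatorname{pr}_\theta(\widehat p\le\alpha\mid\widehat F=F)\le\alpha .
$$
Equality holds if $\theta\in F$ and $F$ has positive codimension.

We apply this to Gaussian graphical models. Let $C$ be a sample covariance matrix, with $nC\sim\text{Wishart}_d(n,K^{-1})$. Let the null be a polyhedral cone $\Theta_0$ of symmetric matrices that contains a positive definite matrix. Write $\widehat K$ for the constrained maximum likelihood estimator and put $\widehat C=\widehat K^{-1}$. The likelihood ratio statistic against the unrestricted model is $LR=n\log(\det\widehat C/\det C)$. Total positivity is the hypothesis that $K_{ij}\le0$ for all $i\ne j$. In that case $k$ is the number of pairs $i<j$ with $\widehat K_{ij}=0$.

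To measure separation from the null, let $u_1,\dots,u_d$ be the logarithms of the eigenvalues of $C_1C_2^{-1}$, and put
$$
\mathcal D(C_1,C_2)=\sum_i\frac{u_i^2}{2+|u_i|},\qquad
\mathcal D_0=\inf\{\mathcal D(K^{-1},K_0^{-1}):K_0\in\Theta_0,\ K_0\succ0\}.
$$
For nearby matrices, $\mathcal D$ is approximately twice the Kullback–Leibler divergence.

**Corollary 4.1.**

(i) If $n\ge d$, then Theorem 4.1 applies with
$$
\widehat p=\frac{\int_1^{r_*}r^{k-1}\det\{\widehat C+r(C-\widehat C)\}^{(n-d-1)/2}\,dr}{\int_0^{r_*}r^{k-1}\det\{\widehat C+r(C-\widehat C)\}^{(n-d-1)/2}\,dr},
$$
where $r_*$ is the supremum of those $r$ for which the matrix in braces is positive definite.

(ii) If $n\ge d+2$, then
$$
\widehat p\le Q_{2k}\Big(\frac{n-d-1}{n}\,LR\Big),
$$
so the right-hand side is also a valid p-value.

(iii) Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_{d(d+1)}$. If $n\ge2(d+1)$ and $n\mathcal D_0>4c_\alpha$, then
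$$
\operatorname{pr}_K(\widehat p>\alpha)\le\frac{4d(d+1)}{n\mathcal D_0-4c_\alpha}.
$$

For fixed $\alpha$ and $n\ge2(d+1)$, the power therefore tends to one whenever $n\mathcal D_0/d^2\to\infty$. No sparsity and no bound on the eigenvalues of $K$ is needed.

## References

Al Mohamad, D., van Zwet, E. W., Cator, E. and Goeman, J. J. (2020). Adaptive critical value for constrained likelihood ratio testing. *Biometrika* 107, 677–688.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2514–2544.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *Adv. Neural Inf. Process. Syst.* 32.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

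Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Statist. Soc.* B 36, 192–236.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Cavaliere, G., McCloskey, A., Pedersen, R. S. and Rahbek, A. (2025). Uniform critical values for likelihood ratio tests in boundary problems. Preprint.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Rev. Econ. Stud.* 90, 201–228.

Davison, A. C., Fraser, D. A. S., Reid, N. and Sartori, N. (2014). Accurate directional inference for vector parameters in linear exponential families. *J. Amer. Statist. Assoc.* 109, 302–314.

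Di Caterina, C., Reid, N. and Sartori, N. (2021). Directional tests in Gaussian graphical models. arXiv:2103.15394.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26, 363–397.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *J. Econometrics* 133, 443–477.

Fraser, D. A. S. and Massam, H. (1985). Conical tests: observed levels of significance and confidence regions. *Statist. Hefte* 26, 1–17.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. *J. Econometrics* 207, 285–306.

Lauritzen, S., Uhler, C. and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.* 47, 1835–1863.

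Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.* 122, 150602.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.* 82, 605–610.

Silvapulle, M. J. and Sen, P. K. (2005). *Constrained Statistical Inference*. Wiley.

Susko, E. (2013). Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. *Biometrika* 100, 1019–1023.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117, 16880–16890.

Yu, M., Gupta, V. and Kolar, M. (2020). Simultaneous inference for pairwise graphical models with generalized score matching. *J. Mach. Learn. Res.* 21.

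## Appendix A: Proof of results in Section 2

*Proof of Lemma 2.1.* For fixed $\tau$, substitute $x'=\Phi_\tau x$, and then put $\sigma=-\tau$. By Tonelli's theorem, every Borel $G\ge0$ satisfies
$$
\int_\Omega\int_{I(x)}G(x,\Phi_\tau x)\rho_x(\tau)\,d\tau\,dx=\int_\Omega f_\theta(x')\int_{I(x')}G(\Phi_\sigma x',x')\,d\sigma\,dx'. \tag{14}
$$

First take $G(x,x')=\omega\{S(x)\}(v\cdot\nabla S)(x)$, where $\omega$ is a positive probability density on $\mathbb R$. Since $S$ increases along orbits, the inner integral on the right is at most one. Thus $\int_\Omega\omega(S)(v\cdot\nabla S)\kappa\,dx\le1$, and $\kappa<\infty$ almost everywhere. Also $\kappa>0$, because $\nu>0$ on $\Omega$.

The chain rule gives
$$
\rho_{\Phi_\sigma x}(\tau)=\rho_x(\sigma+\tau)/J_\sigma(x),\qquad\kappa(\Phi_\sigma x)=\kappa(x)/J_\sigma(x). \tag{15}
$$
Now take $G(x,x')=f_\theta(x)g(x')/\kappa(x)$. By (15), the inner integral on the right of (14) equals $g(x')$ whenever $\kappa(x')<\infty$. This proves (2). $\square$

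*Proof of Theorem 2.1.* Where $\kappa(x)<\infty$, put
$$
p_\theta(x)=\kappa(x)^{-1}\int_{I(x)\cap(0,\infty)}\rho_x(\tau)\,d\tau .
$$
By (15), $\sigma\mapsto p_\theta(\Phi_\sigma x)$ is the survival function of the density $\rho_x/\kappa(x)$. The set where it is at most $\alpha$ has probability $\alpha$ under that density. Applying (2) with $g=1_{\mathcal B}1\{p_\theta\le\alpha\}$ gives
$$
\operatorname{pr}_\theta(p_\theta\le\alpha,\ X\in\mathcal B)=\alpha\operatorname{pr}_\theta(X\in\mathcal B).
$$

Up to a factor free of $\tau$, $\rho_x(\tau)$ equals $e^{\theta^\top\Delta_\tau}\nu(\Phi_\tau x)J_\tau(x)$. Since $-h(-\Delta_\tau)\le\theta^\top\Delta_\tau\le h(\Delta_\tau)$, we have $\widehat p\ge p_\theta$, which proves (4).

For $\tau<0$, the vector $-\Delta_\tau$ is a forward increment from $\Phi_\tau x\in\mathcal B$. The stated condition therefore makes both bounds equalities, and $\widehat p=p_\theta$ almost everywhere on $\mathcal B$. $\square$

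## Appendix B: Auxiliary lemma

Write $\partial_j=v_j\cdot\nabla$ and $z(x)=\sqrt n\{\widetilde\theta(x)-\theta_0\}$. A *$b$-path* is a solution of $\dot x=\sqrt n\sum_jc_j(\tau)v_j(x)$ with $x_0=X$, defined on a subinterval of $[-b,b]$. Here $c$ is continuous, $\|c\|\le b$ and $\theta_0^\top c=0$. For counts we require the stronger condition that $c_j=0$ whenever $\theta_{0j}\ne0$.

**Lemma B.1.** Let Assumption 3.1 hold. Under $\theta_0$, there are compact neighbourhoods $\mathcal N_n$ of $X$, contained in $\Omega_0$ with probability tending to one, with the following properties.

(a) $z(X)=n^{-1/2}\sum_i\zeta(X_i)+o_p(1)$, where $\mathbb E\zeta=0$, $\operatorname{var}\zeta=\Sigma\succ0$ and $\operatorname{cov}(\zeta,t)=I$.

(b) Uniformly on $\mathcal N_n$, we have $\widehat\Sigma=\Sigma+o_p(1)$, $n\partial_j\widetilde\theta=\Sigma e_j+o_p(1)$ and $n\partial_j\widehat\Sigma=O_p(1)$.

(c) For fixed $b$, with probability tending to one every $b$-path stays in the interior of $\mathcal N_n$. Uniformly over these paths,
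$$
\log\frac{\nu(x_\tau)}{\nu(X)}+\sqrt n\int_0^\tau\sum_jc_j\operatorname{div}v_j\,d\sigma=-\int_0^\tau c^\top z(x_\sigma)\,d\sigma+o_p(1).
$$

*Proof for continuous observations.* A smooth integrable vector field with integrable divergence has divergence integral zero, as a cutoff argument shows. Let $f$ be the density of $X_1$. Applying this fact to $fA_l$, $ft_aA_l$ and $fm_aA_l$ gives
$$
\mathbb Em(X_1;\theta_0,\vartheta)=0,\qquad\mathbb E(tm^\top)=-H,\qquad\mathbb E(\nabla m^\top A)=-V. \tag{16}
$$
The first identity holds for all $\vartheta$ near $\vartheta_0$, so $\mathbb E\,\partial m/\partial\vartheta=0$. The second shows that $V$ is nonsingular, because $H$ is.

Let $\mathcal N_n=\{x:\max_i\|x_i-X_i\|\le n^{-1/4}\}$. By the mean value theorem and the law of large numbers, $\widehat\vartheta\to\vartheta_0$ uniformly on $\mathcal N_n$, in probability. Let $u$ be any polynomial in the functions listed in Assumption 3.1(b). The same argument shows that $n^{-1}\sum_iu(x_i;\widehat\vartheta)\to\mathbb Eu(X_1;\vartheta_0)$ uniformly on $\mathcal N_n$.

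The gradient of such an average with respect to $x_i$, including its dependence through $\widehat\vartheta$, is bounded by $O_p(1)G(X_i)/n$. Here $G(X_i)$ has moments of all orders, and the $O_p(1)$ factor does not depend on $i$ or $x$. The same bound holds for $\widehat\vartheta$, $\widehat H^{-1}$, $\widetilde\theta$ and $\widehat\Sigma$, which are smooth functions of such averages. By (9), the derivative $\partial_j$ of each of them is $O_p(1/n)$.

Put $\bar m=n^{-1}\sum_im(x_i;\theta_0,\widehat\vartheta)$, so that $\widetilde\theta-\theta_0=-\widehat H^{-\top}\bar m$. At the observed data, $\widehat\vartheta-\vartheta_0=O_p(n^{-1/2})$. Since $\mathbb E\,\partial m/\partial\vartheta=0$, a Taylor expansion gives (a) with $\zeta=-H^{-\top}m$.

Uniformly on $\mathcal N_n$, we have $\bar m=o_p(1)$ and
$$
n\partial_j\bar m=\Big(\frac1n\sum_i\nabla m^\top A\Big)\widehat H^{-1}e_j+\Big(\frac1n\sum_i\frac{\partial m}{\partial\vartheta}\Big)n\partial_j\widehat\vartheta=-VH^{-1}e_j+o_p(1).
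$$
Differentiating $-\widehat H^{-\top}\bar m$ now proves (b).

Within $\mathcal N_n$, a $b$-path has $\|\dot x_i\|\le O_p(1)n^{-1/2}G(X_i)$, and $\max_iG(X_i)=o_p(n^{1/4})$. With probability tending to one, it therefore cannot reach the boundary of $\mathcal N_n$.

Finally, if $\widehat\vartheta$ and $\widehat H$ were held fixed, then $v_j\cdot\nabla\log\nu+\operatorname{div}v_j$ would equal
$$
n^{-1}\sum_im(x_i;0,\widehat\vartheta)^\top\widehat H^{-1}e_j=-\widetilde\theta_j.
$$
By the gradient bounds, differentiating $\widehat\vartheta$ and $\widehat H^{-1}$ adds $O_p(1/n)$. Since $\sqrt n\,c^\top\widetilde\theta=c^\top z$, integration along the path proves (c).

*Proof for counts.* By (10), $L^{-1}M^\top\log(n\pi/\nu_1)=\theta_0$. The delta method gives (a), with $\zeta_j(s)=M_{sj}/(L\pi_s)$ on $\mathcal X_0$ and $\zeta=0$ elsewhere.

Let $\mathcal N_n=\{x:\|x-X\|\le n^{3/4}\}$, on which $\widetilde N/n\to\pi$ uniformly in probability. Direct differentiation gives $n\partial_j\widetilde\theta=\widehat\Sigma e_j$ and the rest of (b). A $b$-path moves a distance $O(\sqrt n)$, so it stays inside $\mathcal N_n$ for large $n$.

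Put $\bar c=\int_0^\tau c\,d\sigma$. Then $\Delta=T(x_\tau)-T(X)=\sqrt n\,\bar c+O(1)$, and $\theta_0^\top\Delta=0$ exactly. The frequencies change by $u=M\Delta/L=O(\sqrt n)$, and
$$
\log\{(N_s+u_s)!/N_s!\}=u_s\log N_s+u_s^2/(2N_s)+O_p(n^{-1/2}).
$$
It follows that
$$
\log\{\nu(x_\tau)/\nu(X)\}=-\bar c^\top z(X)-\bar c^\top\Sigma\bar c/2+o_p(1).
$$
By (b), $z(x_\tau)=z(X)+\Sigma\bar c+o_p(1)$, so the right-hand side is $-\int_0^\tau c^\top z\,d\sigma+o_p(1)$. Since $\operatorname{div}v_j=0$, this proves (c). $\square$

## Appendix C: Proof of results in Section 3

*Proof of Theorem 3.1(i).* For continuous observations, $dT/d\tau=\sqrt n\,\lambda\in\Theta_0^\circ$. Forward increments therefore lie in the convex cone $\Theta_0^\circ$. On $\Omega_F$ they are orthogonal to every null $\theta$ that is orthogonal to $F$.

For counts, $T_j=L\lfloor x_j\rfloor$ is constant along an orbit on which $\lambda_j=0$, and is nonincreasing if $\lambda_j\le0$. Since $\Theta_0$ is defined by coordinate constraints, the same two conclusions hold. Now apply Theorem 2.1 with $\mathcal B=\Omega_F$. For counts, apply it conditionally and then average over the conditioning variables. $\square$

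*Proof of Theorem 3.1(ii).* We work first under $\theta_0$.

*Step 1: reduction to the constraints active at $\theta_0$.* The cone $\Lambda_0=\Lambda\cap\theta_0^\perp$ is a face of $\Lambda$, and it equals $\Lambda$ for Hypotheses 1, 2 and 4. Its polar is the tangent cone of $\Lambda^\circ$ at $\theta_0$. A polyhedron agrees with its translated tangent cone near the point of tangency. Hence, for $z$ in a bounded set, $\widehat\Sigma$ near $\Sigma$ and large $n$, the following holds. If $(z,\widehat\Sigma)$ lies in the cell of a face $F$ of $\Lambda_0$, then $(\sqrt n\,\theta_0+z,\widehat\Sigma)$ lies in the cell of $F$ for $\Lambda$. In that case
$$
\lambda=P(\widehat\Sigma)z,\qquad S=\lambda^\top z .
$$
By Lemma B.1(a), $(k,S)$ converges in distribution, and its limit has $S>0$ whenever $k\ge1$.

Fix $\varepsilon>0$. Choose a compact subset $\mathcal K$ of the union of the cells of $\Lambda_0$ at $\Sigma$, with $\liminf_n\operatorname{pr}\{z(X)\in\mathcal K\}>1-\varepsilon$. Choose $s_0\in(0,1)$ such that
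$$
\limsup_n\operatorname{pr}(X\in\Omega,\ S\notin[s_0,1/s_0])<\varepsilon^2. \tag{17}
$$
If $k=0$, then $\widehat p=1=Q_0(S)$. It remains to treat $z(X)\in\mathcal K$ in the cell of a face $F$ with $k\ge1$. On this set $S$ is bounded and bounded away from zero.

*Step 2: the orbit over a bounded time interval.* Fix $\bar\tau$, and use a subscript for the time along the orbit. While the orbit is in the cell and in $\mathcal N_n$, Lemma B.1(b) gives
$$
\dot z=\{\Sigma+o_p(1)\}P(\widehat\Sigma)z .
$$
Since $P\Sigma P=P$, the limiting equation has the solution $z_0+(e^\tau-1)\Sigma P(\Sigma)z_0$. In the decomposition (6), this solution multiplies $\lambda$ by $e^\tau$ and leaves $\eta$ fixed. For $|\tau|\le\bar\tau$ it therefore stays in a compact subset of the cell.

By Gronwall's inequality and Lemma B.1(c), with probability tending to one the solution of $\dot x=v(x)$ stays in the cell and in $\mathcal N_n$ for $|\tau|\le\bar\tau$. Uniformly on this interval,
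$$
\lambda_\tau=e^\tau\lambda_0+o_p(1),\qquad S_\tau=e^{2\tau}S_0+o_p(1).
$$
Differentiating $S=z^\top P(\widehat\Sigma)z$ gives $v\cdot\nabla S=2S_\tau+o_p(1)$, which is positive with probability tending to one. So this part of the solution lies in $\Omega_F$.

*Step 3: the conditional density.* By (11),
$$
\operatorname{div}v=\sqrt n\sum_j\lambda_j\operatorname{div}v_j+\sqrt n\sum_j\partial_j\lambda_j .
$$
Lemma B.1(b) gives $\sqrt n\,\partial_j\lambda=P(\Sigma)\Sigma e_j+o_p(1)$. The second sum is thus $\operatorname{tr}\{P(\Sigma)\Sigma\}+o_p(1)=k+o_p(1)$. Combining this with Lemma B.1(c), we obtain, uniformly for $|\tau|\le\bar\tau$,
$$
\frac{\nu(\Phi_\tau X)J_\tau(X)}{\nu(X)}=\exp\{k\tau-S_0(e^{2\tau}-1)/2+o_p(1)\}. \tag{18}
$$
Under the density on $\mathbb R$ proportional to $\exp(k\tau-S_0e^{2\tau}/2)$, the variable $S_0e^{2\tau}$ is $\chi^2_k$. That density therefore gives mass $Q_k(S_0)$ to $\tau>0$.

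*Step 4: the rest of the orbit.* The whole orbit lies in $\Omega_F$, and $F\subseteq\theta_0^\perp$. So $\theta_0^\top T$ is constant along it, and the integrand in (12) is proportional to the true conditional density $\rho_X$.

By (2), (17) and Markov's inequality, the conditional mass of $\{S\notin[s_0,1/s_0]\}$ is at most $\varepsilon$, except on an event of probability at most $\varepsilon+o(1)$. Choose $\bar\tau$ so that $e^{-2\bar\tau}S_0<s_0/2$ and $e^{2\bar\tau}S_0>2/s_0$ over the range of $S_0$ found in Step 1. Since $S$ increases along the orbit, the conditional mass of $|\tau|>\bar\tau$ is then at most $\varepsilon$. Enlarge $\bar\tau$ so that the same is true of the limiting density in Step 3.

Now (18) gives $|\widehat p-Q_k(S)|\le2\varepsilon+o_p(1)$, outside an event of probability at most $2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, this proves the first assertion under $\theta_0$.

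*Step 5: local alternatives.* Let $\varepsilon$ now be such that $\theta_0+\varepsilon\delta\in\Theta$. For $0\le s\le\varepsilon/2$, the function $\|t\|^2e^{s\delta^\top t}$ is bounded by $\|t\|^2(1+e^{\varepsilon\delta^\top t/2})$. This bound is integrable under $\theta_0$, by the Cauchy–Schwarz inequality. A one-sided Taylor expansion of the log normalising constant shows that the log-likelihood ratio of $\theta_0+\delta/\sqrt n$ to $\theta_0$ is
$$
n^{-1/2}\sum_i\delta^\top\{t(X_i)-\mathbb Et\}-\delta^\top\mathcal I\delta/2+o(1).
$$
The alternatives are therefore contiguous, which carries over the first assertion. The second follows from Le Cam's third lemma and Lemma B.1(a). $\square$

*Proof of Lemma 3.1.* (i) By (8), $m_l=f^{-1}\operatorname{div}(fA_l)$ at $(\theta_0,\vartheta_0)$. Hence $m=\sum_ks_k$, which is the pseudo-score. By (16), $-H=\sum_k\mathbb E\operatorname{var}(t\mid X_{-k})$, which is the expected Hessian of the negative log pseudo-likelihood.

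(ii) Choose smooth compactly supported fields $u_1,u_2,\dots$ such that every compactly supported $C^1$ field is a $C^1$ limit of some of them, with supports in a fixed compact set. Put $\xi_a=f^{-1}\operatorname{div}(fu_a)$.

Suppose that $G\in L^2(f)$ is orthogonal to every $\xi_a$. Since $f$ is smooth and positive, $\int G\operatorname{div}u=0$ for all smooth compactly supported $u$. So $G$ is constant. The span of the $\xi_a$ is therefore dense among the functions in $L^2(f)$ with mean zero.

Let $\xi=(\xi_1,\dots,\xi_J)^\top$ and $A_l=\sum_{a\le J}\vartheta_{al}u_a$. Take $\widehat\vartheta$ to be the sample version of
$$
\vartheta_0=(\mathbb E\xi\xi^\top+I/J)^{-1}\mathbb E(\xi t^\top),
$$
with $\xi$ evaluated at the score matching estimator. This is a smooth function of sample averages, since $\xi$ is affine in $\theta$ and $\mathbb E(\nabla t^\top\nabla t)$ is nonsingular.

The matrix $\vartheta_0$ minimises $\mathbb E\|t-\mathbb Et-\vartheta^\top\xi\|^2+\|\vartheta\|_F^2/J$. By density, $m=\vartheta_0^\top\xi\to t-\mathbb Et$ in $L^2$ as $J\to\infty$. Then $V\to\mathcal I$, and $H\to-\mathcal I$ by (16). So Assumption 3.1 holds for large $J$, and $\Sigma\to\mathcal I^{-1}$.

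(iii) Let $\bar t$ be the $\pi$-weighted mean of $t$ on $\mathcal X_0$, and put $\mathcal I_0=\sum_{s\in\mathcal X_0}\pi_s\{t(s)-\bar t\}\{t(s)-\bar t\}^\top$. The real matrix with rows $\pi_s\{t(s)-\bar t\}^\top\mathcal I_0^{-1}$ solves (10) with $L=1$, and gives $\Sigma=\mathcal I_0^{-1}$. The system (10) has integer coefficients, so its rational solutions $M/L$ are dense among its real solutions. Finally, $\mathcal I_0\to\mathcal I$ as $\mathcal X_0$ increases to the support. $\square$

## Appendix D: Proof of results in Section 4

*Proof of Theorem 4.1.* Almost surely, $T$ lies in the interior of its convex support. Since $\Theta$ is open, the strictly concave log-likelihood then has compact superlevel sets in $\Theta$ (Brown, 1986, Chapter 5). So $\widehat\theta$ exists and is unique.

Fix a face $F$ of codimension $k\ge1$. Choose orthogonal coordinates $T=(T_1,T_2)$, with $T_1\in\mathbb R^k$ normal to $F$ and $T_2$ parallel to it. The normal cone $N_F$ of $\Theta_0$ is the same at all points of $\operatorname{ri}F$, and it lies in the first $k$ coordinates.

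By the first-order condition, $\widehat F=F$ if and only if $T-\mathbb E_{\theta'}T\in N_F$ for some $\theta'\in\Theta\cap\operatorname{ri}F$, and then $\theta'=\widehat\theta$. This requires $\mathbb E_{\theta'}T_2=T_2$. By strict convexity of $\log Z$, that equation determines $\theta'$ within $\operatorname{aff}F$. Thus $\widehat\theta$ and $\widehat\mu$ are functions of $T_2$ on the event $\widehat F=F$. Writing $R=su$ with $s>0$ and $\|u\|=1$, this event depends only on $(T_2,u)$.

In polar coordinates for $T_1$, the density of $s$ given $(T_2,u)$ is proportional to
$$
s^{k-1}e^{s\widehat\theta^\top u}\nu_T(\widehat\mu+su)\times e^{s(\theta-\widehat\theta)^\top u}.
$$
The last factor is constant if $\theta\in F$. This case also shows that the remaining factor is integrable for almost all $(T_2,u)$. For general $\theta\in\Theta_0$ the last factor is nonincreasing in $s$, because $u\in N_F$.

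Removing that factor can only increase the upper tail probability at the observed $s$, and the tail probability so obtained is (13). The true conditional tail probability is uniformly distributed, so both assertions follow. $\square$

*Proof of Corollary 4.1.* (i) Take $\theta=K$ and $T=-nC/2$, with the trace inner product. For $n\ge d$, the function $\nu_T$ is proportional to $(\det C)^{(n-d-1)/2}$ on the positive definite matrices. Since $\Theta_0$ is a cone, the first-order condition gives $\operatorname{tr}\{\widehat K(C-\widehat C)\}=0$. The exponential factor in (13) is therefore one.

(ii) There is nothing to prove if $k=0$, and otherwise $LR>0$ almost surely. Put
$$
\ell(r)=\frac{n-d-1}{2}\big[\log\det\widehat C-\log\det\{\widehat C+r(C-\widehat C)\}\big],
$$
with $\ell(r)=\infty$ for $r\ge r_*$. This function is convex and $\ell(0)=0$. Hence $\ell(r)\le r\ell(1)$ on $[0,1]$, and $\ell(r)\ge r\ell(1)$ for $r\ge1$. It follows that
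$$
\frac{\widehat p}{1-\widehat p}\le\frac{\int_1^\infty r^{k-1}e^{-r\ell(1)}\,dr}{\int_0^1r^{k-1}e^{-r\ell(1)}\,dr}.
$$
This says that $\widehat p\le Q_{2k}\{2\ell(1)\}$, and $2\ell(1)=(n-d-1)LR/n$.

(iii) The function $G(u)=u^2/(2+|u|)$ is even and convex, and $G(2u)\le4G(u)$. Hence $G(u+u')\le2G(u)+2G(u')$.

Horn's inequality states that the log singular values of a product of two nonsingular matrices are majorised by the sum of the ordered log singular values of the factors (Bhatia, 1997, Chapter III). Applying it to $C_1^{1/2}C_2^{-1/2}\cdot C_2^{1/2}C_3^{-1/2}$, and using convexity of $G$, gives
$$
\mathcal D(C_1,C_3)\le2\mathcal D(C_1,C_2)+2\mathcal D(C_2,C_3). \tag{19}
$$

We also have $e^u-1-u\ge G(u)$. This is clear for $u\ge0$, and for $u=-s<0$ it is the inequality $e^{-s}\ge(2-s)/(2+s)$. Therefore
$$
LR=n\{\operatorname{tr}(\widehat KC)-\log\det(\widehat KC)-d\}\ge n\mathcal D(C,\widehat C),
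$$
$$
LR_0:=n\{\operatorname{tr}(KC)-\log\det(KC)-d\}\ge n\mathcal D(K^{-1},C).
$$
By (19), $n\mathcal D_0\le2LR_0+2LR$.

Since $2k\le d(d+1)$ and $n\ge2(d+1)$, part (ii) shows that $\widehat p>\alpha$ implies $LR<2c_\alpha$. This in turn implies $LR_0>(n\mathcal D_0-4c_\alpha)/2$.

Finally, $\det(nKC)$ is distributed as a product of independent variables $\chi^2_n,\dots,\chi^2_{n-d+1}$. Jensen's inequality gives $\mathbb E\log\chi^2_j\ge-\log\mathbb E(1/\chi^2_j)=\log(j-2)$. Thus
$$
\mathbb E\,LR_0\le nd\log\frac{n}{n-d-1}\le2d(d+1),
$$
and Markov's inequality completes the proof. $\square$
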